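# The Price of Data-Independence in Neural Network Training through Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bienstock, Muñoz and Pokutta showed that one polytope, built before any data are seen, encodes all training problems of an architecture to accuracy $\epsilon$. Its size is exponential in the input dimension $n$. This is so even for norm-bounded networks, which algorithms with access to the data can train in time polynomial in $n$. We ask whether data-independence forces this gap, and show that it does not. For norm-bounded networks with fixed hidden widths and any Lipschitz loss, there is a data-independent polytope with $n\,2^{O(1/\epsilon^2)}$ inequalities. For fixed depth and unrestricted widths, the same bound holds up to logarithmic factors in the exponent. Conversely, if $n\ge\epsilon^{-2}$ and the data enter through the objective, then $n\,2^{\Omega(1/\epsilon^2)}$ inequalities are necessary, already for three ReLUs. The lower bound uses no complexity assumption.

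## 1. Introduction

Training a class $\mathcal F$ of neural networks on a sample $\Sigma=(x^d,y^d)_{d=1}^D$ means solving the *empirical risk minimization (ERM)* problem

$$\mathrm{OPT}(\Sigma)=\inf_{f\in\mathcal F}\ \frac1D\sum_{d=1}^D\ell(f(x^d),y^d).\tag{1}$$

Bienstock, Muñoz and Pokutta [3] proved that a single *data-independent* polytope solves all these problems to accuracy $O(\epsilon)$. Its size is $O((2\mathcal L/\epsilon)^{n+m+N}D)$. Here $n$ and $m$ are the input and output dimensions, $N$ is the number of parameters, and $\mathcal L$ is a Lipschitz constant.

They compare this size with the running times of learning algorithms, noting that an algorithm has the advantage of seeing the data. In their comparison with the algorithm of [9] for normalized weights, the polytope does worse in one parameter: it is exponential in $n$, and the algorithm is polynomial. NP-hardness cannot explain this difference. We therefore ask:

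> *When the weights are normalized, how large must a training polytope be if it is written down before the data are known?*

### 1.1 Related Work

Zhang, Lee, Wainwright and Jordan [22] train deep networks with Euclidean bounds in the first layer and $\ell_1$ bounds in later layers, in time polynomial in $n$ for fixed accuracy. Goel, Klivans, Manurangsi and Reichman [10] train a bounded sum of $q$ ReLUs in time $2^{O(q^5/\epsilon^2)}\operatorname{poly}(n,D)$. They also show that the exponent $1/\epsilon^2$ is optimal, under a hypothesis on densest subgraphs. These algorithms depend on the sample, as do the constraints of the convex programs in [17]. We know of no earlier data-independent polytope for these classes with size subexponential in $n$.

We measure size as in the theory of extended formulations [21, 5]. Andoni, Błasiok and Filtser [1] relate that theory to the communication needed to estimate inner products. The closest precedent for our lower bound is the Gap-Hamming theorem of Chakrabarti and Regev [7]. Their correlation inequality concerns dimension about $\epsilon^{-2}$ and leads to bounds of the form $2^{\Omega(1/\epsilon^2)}$. We prove a version valid in every dimension and use it to show that this factor *multiplies* $n$. Related dimension-free statements are known for communication protocols [11] and for even functions in Gaussian space [15].

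Our constructions borrow several classical ideas: approximation of zonoids by random zonotopes [4], analyzed by symmetrization as in [19]; Newman's replacement of randomness by a short fixed list [16]; Maurey's sampling argument [18]; multilevel Monte Carlo [8]; and disjunctive programming [2]. Random low-dimensional candidates for the weights appear in [22], with a one-sided guarantee for one sample at a time.

### 1.2 Contribution

We determine the optimal size in two regimes, shown in Table 1.

| Hidden widths | Size in [3] | Upper bound | Lower bound |
|---|---|---|---|
| fixed | exponential in $n$ | $n\,2^{O(1/\epsilon^2)}$ | $n\,2^{\Omega(1/\epsilon^2)}$ |
| unrestricted | exponential in $n$ and the widths | $n\,2^{\tilde O(1/\epsilon^2)}$ | $n\,2^{\Omega(1/\epsilon^2)}$ |

*Table 1. Norm-bounded networks of fixed depth. The lower bounds are for ReLUs with the absolute or hinge loss, and $n\ge\epsilon^{-2}$.*

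In [3] a sample selects a face of the polytope. A lower bound needs some restriction on how the data enter, since an arbitrary choice of face could point directly at the answer. We use the customary restriction [5, 6], in which the data determine only the objective. Our upper bounds also hold in the face model, at the cost of a factor $O(D\log(1/\epsilon))$. Unlike in [3], reading off the trained network takes a least-squares step.

Section 2 gives the definitions and states the Main Theorem. Sections 3 and 4 treat fixed and unrestricted widths. Section 5 proves the lower bound.

## 2. Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown.

### 2.1 Neural networks

Inputs lie in $X\subset\mathbb R^n$, and the weight vector of each first-layer neuron lies in $W\subset\mathbb R^n$. All our results hold under either of two normalizations:

- *Euclidean:* $X$ and $W$ are the Euclidean unit ball.
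- *Box:* $X=[-1,1]^n$ and $W=\frac1n[-1,1]^n$. This is the scaling of [3] with first-layer neurons that average their inputs.

A network of depth $k\ge2$ is a real-valued function $f=T_k\circ\sigma\circ\dots\circ\sigma\circ T_1$, where $T_i(u)=A_iu+b_i$. The rows of $A_1$ lie in $W$, the rows of the other $A_i$ have $\ell_1$-norm at most $1$, and $\|b_i\|_\infty\le1$. The activation $\sigma$ is 1-Lipschitz with $\sigma(0)=0$. Hence $|f|\le k+1$ on $X$.

Labels lie in $[-1,1]$. The loss satisfies $|\ell(0,y)|\le1$ and is 1-Lipschitz in its first argument on $[-k-1,k+1]$. It need not be convex, and other Lipschitz constants only rescale $\epsilon$. We extend $\ell$ to $\mathbb R$ by clipping its first argument to this interval, so that $|\ell|\le k+2$.

### 2.2 Encodings

**Definition 2.1.** An *$\epsilon$-encoding* of $(\mathcal F,\ell)$ is a polytope $P$, together with an affine function $c_{x,y}$ on $P$ for each data point $(x,y)$, such that every sample $\Sigma$, of any size, satisfies

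$$\Big|\min_{p\in P}\frac1D\sum_{d=1}^Dc_{x^d,y^d}(p)-\mathrm{OPT}(\Sigma)\Big|\le\epsilon .$$

Its *size* is the number of inequalities describing $P$.

The polytope of [3] gives an encoding. Each of its points induces a distribution on a grid of parameters, and $c_{x,y}$ is the expected loss under that distribution.

**Main Theorem.** *Fix the depth $k\ge2$ and let $0<\epsilon\le1/2$.*

*(a) For fixed hidden widths there is an $\epsilon$-encoding of size $n\,2^{O(1/\epsilon^2)}$. The constant depends only on $k$ and the widths.*

*(b) For the class of all networks of depth $k$, with unrestricted widths, there is an $\epsilon$-encoding of size $n\exp\big(O_k(\epsilon^{-2}\log^{2k-1}(1/\epsilon))\big)$.*

*(c) In both cases, an optimal solution of the linear program yields a $2\epsilon$-optimal network in the class after solving least-squares problems over $W$.*

*(d) In both cases, for each $D$ there is a polytope, larger by a factor $O_k(D\log(1/\epsilon))$, with a fixed linear objective and the following property. Each data point selects a face, and the minimum over the intersection of these faces is within $2\epsilon$ of $\mathrm{OPT}(\Sigma)$.*

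*(e) Let $\sigma$ be the ReLU, let $\ell$ be the absolute or hinge loss, and allow at least three neurons in the first hidden layer. There are absolute constants $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-2}$, every $\epsilon$-encoding of either class has size at least $n\,2^{c/\epsilon^2}$.*

### 2.3 Standard tools

**(F1) Symmetrization and contraction** [12, Lemma 6.3 and Theorem 4.12]. For independent integrable random vectors $\xi_i$, a compact set $\mathcal V$, and independent uniform signs $\varepsilon_i$,

$$\mathbb E\max_{v\in\mathcal V}\Big|\sum_i\big(|\xi_i\cdot v|-\mathbb E|\xi_i\cdot v|\big)\Big|\le4\,\mathbb E\max_{v\in\mathcal V}\Big|\sum_i\varepsilon_i\,\xi_i\cdot v\Big|.$$

**(F2) Subgaussian sums** [20, Proposition 2.6.1]. If $\xi_1,\dots,\xi_t$ are independent centered random variables with $\mathbb Ee^{\xi_i^2/5}\le2$, then $\mathbb E\exp\big((\sum_i\xi_i)^2/(Kt)\big)\le2$ for an absolute constant $K$.

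**(F3) Nets.** A ball of radius $R$ in an $s$-dimensional normed space has a $\delta$-net with at most $(1+2R/\delta)^s$ points.

**(F4) Concentration** [14]. Let $\mu$ be the uniform measure on $\{\pm1\}^n$. Sets $A,B$ at Hamming distance at least $\Delta$ satisfy $\mu(A)\mu(B)\le e^{-\Delta^2/n}$.

**(F5) Homogenization** [2]. Suppose $K$ has a *lift of size $r$*, meaning that it is an affine image of a polytope with $r$ inequalities. Then the condition "$\lambda\ge0$, $u\in\lambda K$" can be written with $r+1$ linear inequalities, using auxiliary variables. Moreover, $\operatorname{conv}(K\cup-K)$ has a lift of size $2r+2$.

## 3. An encoding of size linear in the input dimension

A sample defines the seminorm $\|v\|_\Sigma=\big(\frac1D\sum_d(v\cdot x^d)^2\big)^{1/2}$. Let $\operatorname{dist}_\Sigma$ be the corresponding Hausdorff distance. We will construct $n$ small sets such that, for every sample, most of them are close to $W$.

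### 3.1 Approximation of the weights by $n$ small sets

Let $g$ be $\sqrt{\pi/2}$ times a standard Gaussian vector in the Euclidean case, and a uniformly random standard basis vector in the box case. In both cases,

$$\max_{w\in W}w\cdot v=\mathbb E|g\cdot v|\quad(v\in\mathbb R^n),\qquad \mathbb E\,e^{(g\cdot x)^2/5}\le2\quad(x\in X).\tag{2}$$

For $j\in[n]$, let $G_j$ be a $t\times n$ matrix whose rows $g_{ji}$ are copies of $g$, all independent. Put

$$V_j=\{G_j^Ts/t:\ s\in\{\pm1\}^t\},\qquad W_j=\operatorname{conv}V_j .$$

**Lemma 3.1.** *There is an absolute constant $C_0\ge1$ such that, with probability at least $1/2$, both of the following hold.*

*(i) $\frac1{nt}\sum_j\|G_jx\|_2^2\le C_0^2$ for every $x\in X$.*

*(ii) $\frac1n\sum_j\operatorname{dist}_\Sigma(V_j,W)\le C_0/\sqrt t$ for every sample $\Sigma$. The same bound holds with $W_j$ in place of $V_j$.*

*Proof.* Let $p_1,\dots,p_n$ be independent random seminorms with $\mathbb Ee^{p_j(x)^2/K}\le2$ for all $x\in X$. By (F3), $X$ has a $\frac12$-net of at most $5^n$ points in the norm whose unit ball is $X$. The maximum of the seminorm $(\sum_jp_j^2)^{1/2}$ over $X$ is at most twice its maximum over the net. Jensen's inequality then gives

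$$\mathbb E\max_{x\in X}\frac1n\sum_jp_j(x)^2\le\frac{4K}n\log(5^n2^n)\le10K.\tag{3}$$

By (2) and convexity, this applies to $p_j(x)=\|G_jx\|_2/\sqrt t$ with $K=5$.

Next, define a norm on $n$-tuples of vectors by

$$\|(w_j)_j\|_*=\max_{x\in X}\Big(\frac1n\sum_j(w_j\cdot x)^2\Big)^{1/2},$$

and let $\mathcal V$ be the unit ball of its dual norm. Let $\eta$ be the Hausdorff distance in $\|\cdot\|_*$ between the convex sets $W_1\times\dots\times W_n$ and $W^n$. It equals the largest difference between their support functions on $\mathcal V$. By (2),

$$\eta=\max_{(v_j)\in\mathcal V}\frac1t\Big|\sum_{j,i}\big(|g_{ji}\cdot v_j|-\mathbb E|g\cdot v_j|\big)\Big|.$$

By (F1), $\mathbb E\eta\le4t^{-1/2}\,\mathbb E\|(\bar g_j)_j\|_*$, where $\bar g_j=t^{-1/2}\sum_i\varepsilon_{ji}g_{ji}$. By (F2), the bound (3) applies to $p_j(x)=|\bar g_j\cdot x|$, so $\mathbb E\eta=O(t^{-1/2})$. Markov's inequality gives an absolute constant $C\ge1$ such that, with probability at least $1/2$, we have $\eta\le C/\sqrt t$ and (i) holds with constant $C$. Fix such matrices.

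Now take any sample. For each $j$, let $v_j\in W_j$ be a point farthest from $W$ in $\|\cdot\|_\Sigma$. There are $w_j\in W$ with $\|(v_j-w_j)_j\|_*\le\eta$. Averaging over the sample gives $\frac1n\sum_j\|v_j-w_j\|_\Sigma^2\le\eta^2$. The same argument works with the roles of $W_j$ and $W$ exchanged. Therefore $\frac1n\sum_j\operatorname{dist}_\Sigma(W_j,W)\le2\eta$.

Finally, round the coordinates of $s\in[-1,1]^t$ independently to signs with the same means. The expected squared $\|\cdot\|_\Sigma$-distance by which $G_j^Ts/t$ moves is at most $t^{-2}\sum_i\|g_{ji}\|_\Sigma^2$. This quantity therefore bounds $\operatorname{dist}_\Sigma(V_j,W_j)^2$, and by (i) its average over $j$ is at most $C^2/t$. Take $C_0=3C$. ∎

From now on, the $G_j$ are matrices satisfying the lemma. They are drawn once and serve all samples.

### 3.2 A product of simplices

The next theorem allows any architecture after the first layer, and any output dimension.

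**Theorem 3.2.** *Suppose the loss on $(x,y)$ has the form $F(Ax,\theta,y)$, where $A$ has $q$ rows in $W$ and $\theta\in\Theta\subseteq[-1,1]^{N'}$. Suppose each $F(\cdot,\cdot,y)$ is $\mathcal L$-Lipschitz on $[-1,1]^q\times\Theta$ in the infinity norm. For $0<\epsilon\le\mathcal L$ there is an $\epsilon$-encoding of size*

$$n\cdot2^{O(q^2\mathcal L^2/\epsilon^2)}\,\lceil4\mathcal L/\epsilon\rceil^{N'}.$$

*Proof.* Extend $F$ to first arguments in $\mathbb R^q$ by clipping. Let $t=\lceil4C_0^2q\mathcal L^2/\epsilon^2\rceil$, and let $\Theta'\subseteq\Theta$ be an $\epsilon/(2\mathcal L)$-net with at most $\lceil4\mathcal L/\epsilon\rceil^{N'}$ points. Let $P$ be the product of $n$ simplices, each with vertices indexed by $\{\pm1\}^{q\times t}\times\Theta'$. Define

$$c_{x,y}(\lambda)=\frac1n\sum_{j}\sum_{S,\theta}\lambda_{j,S,\theta}\,F(SG_jx/t,\theta,y).$$

The value of the linear program is $\frac1n\sum_j\mathrm{OPT}_j$, where $\mathrm{OPT}_j$ is the optimal risk with $V_j$ in place of $W$ and $\Theta'$ in place of $\Theta$.

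Suppose corresponding rows of $A$ and $A'$ are within $e$ in $\|\cdot\|_\Sigma$. Then $\frac1D\sum_d\|(A-A')x^d\|_\infty\le\sqrt q\,e$. It follows that

$$|\mathrm{OPT}_j-\mathrm{OPT}(\Sigma)|\le\mathcal L\sqrt q\,\operatorname{dist}_\Sigma(V_j,W)+\epsilon/2 .$$

Average over $j$ and apply Lemma 3.1(ii). ∎

This proves part (a). We let $\theta$ collect all parameters other than $A_1$, so that $q$, $N'$ and $\mathcal L$ do not depend on $n$.

To recover a network, take an optimal vertex $(S_j,\theta_j)_j$. Replace each row of $S_jG_j/t$ by a nearest point of $W$ in $\|\cdot\|_\Sigma$. By the same estimate, the average risk of the resulting $n$ networks exceeds the value of the linear program by at most $\epsilon/2$. The best of them is $2\epsilon$-optimal, which proves (c) for fixed widths.

### 3.3 Data-dependent faces

Here and in Section 4, the objective has the form

$$c_{x,y}=\frac1n\sum_{j,v}\kappa_{j,v}(x,y)\,\lambda_{j,v},$$

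where each $(\lambda_{j,v})_v$ is a probability vector and $|\kappa_{j,v}|\le U=k+2$. As in [3], we use binary expansions. For $d\in[D]$ and $1\le h\le\lceil\log_2(2U/\epsilon)\rceil$, add variables satisfying

$$0\le\xi_{d,j,v,h}\le\lambda_{j,v},\qquad L_d=-U+\frac{2U}n\sum_{j,v,h}2^{-h}\xi_{d,j,v,h}.$$

The $d$-th data point imposes $\xi_{d,j,v,h}=0$ or $\xi_{d,j,v,h}=\lambda_{j,v}$, according to the $h$-th binary digit of $(\kappa_{j,v}(x^d,y^d)+U)/(2U)$. This defines a face. The intersection of the $D$ faces is a copy of $P$ on which $|L_d-c_{x^d,y^d}|\le\epsilon$ for all $d$. Taking the objective $\frac1D\sum_dL_d$ proves (d).

### 3.4 A short list of networks?

The sets $V_j$ are generally not contained in $W$. This is unavoidable: no short fixed list of admissible networks contains a good network for every sample.

To see this, take the Euclidean normalization, ReLUs and the absolute loss. For a unit vector $x$, the sample $\{(x,1),(-x,-1)\}$ has optimum at most $1/2$. A $\frac14$-optimal network must therefore satisfy $f(x)-f(-x)\ge1/2$. For a given $f$, the left side is an odd 2-Lipschitz function of $x$. By concentration on the sphere, it reaches $1/2$ only on a fraction $e^{-\Omega(n)}$ of unit vectors. Any such list thus has $e^{\Omega(n)}$ members.

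## 4. Encoding results for networks of unrestricted width

We now prove (b). Let $J\ge1$ be an integer to be chosen, and set $\delta=2^{-J}$ and $t=4^J$.

### 4.1 Reduction to a finite domain

Define convex classes of functions on $\mathbb R^t$ by

$$\mathcal H_1=\{\zeta\mapsto s\cdot\zeta/t+b:\ s\in[-1,1]^t,\ |b|\le1\},\qquad\mathcal H_{i+1}=\operatorname{conv}(\pm\sigma\circ\mathcal H_i)+[-1,1].$$

The networks of depth $k$ with first-layer weights in $W_j$ are exactly the functions $x\mapsto h(G_jx)$ with $h\in\mathcal H_k$. Let $\mathrm{OPT}_j$ now denote their optimal risk on $\Sigma$.

Suppose every first-layer weight vector moves by at most $e$ in $\|\cdot\|_\Sigma$. Then every neuron moves by at most $e$ in the empirical $L_2$-norm. This follows layer by layer from the triangle inequality and the $\ell_1$ bounds. Lemma 3.1 therefore gives

$$\frac1n\sum_j|\mathrm{OPT}_j-\mathrm{OPT}(\Sigma)|\le C_0\delta.\tag{4}$$

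Put $\omega(\zeta)=1+\|\zeta\|_2/\sqrt t$. By induction, each $h\in\mathcal H_i$ satisfies $|h|\le i\omega$ and $|h(\zeta)-h(\zeta')|\le\|\zeta-\zeta'\|_1/t$. By Lemma 3.1(i),

$$\frac1n\sum_j\omega(G_jx)^2\le(1+C_0)^2\qquad(x\in X).\tag{5}$$

Let $\Omega=(\delta\mathbb Z\cap[-1/\delta,1/\delta])^t$, which has $(2t+1)^t$ points. Define $[\zeta]\in\Omega$ by clipping each coordinate of $\zeta$ and rounding it toward zero. Then $|\zeta_i-[\zeta]_i|\le\delta(1+\zeta_i^2)$. Hence, for $h\in\mathcal H_k$,

$$\omega([\zeta])\le\omega(\zeta),\qquad|h(\zeta)-h([\zeta])|\le\delta\,\omega(\zeta)^2.\tag{6}$$

We now regard functions as vectors in $\mathbb R^\Omega$. Inequalities between them are understood pointwise.

### 4.2 Short random descriptions of a network

**Definition 4.1.** A finite set $T\subset\mathbb R^\Omega$ is a *$\gamma$-code* for $\mathcal H$ if every $h\in\mathcal H$ has a random codeword $\tau\in T$ with $\mathbb E(\tau-h)^2\le\gamma^2\omega^2$.

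Sampling $\gamma^{-2}$ inputs at every neuron would give a code with $\log|T|\approx\gamma^{-2k}$. To keep the exponent equal to $2$, we describe many neurons coarsely and only a few finely.

**Lemma 4.2.** *For each $i\ge1$ there is a constant $C_i\ge i$ such that, for every $l\in\{0,\dots,J\}$, the class $\mathcal H_i$ has a $C_i2^{-l}$-code $T_{i,l}$ with $\log|T_{i,l}|\le C_iJ^{2i-1}4^l$.*

*Proof.* For $i=1$, choose $a\in[t]$ uniformly and then a random sign $\varepsilon$ with conditional mean $s_a$. The function $\zeta\mapsto\varepsilon\zeta_a$ has mean $s\cdot\zeta/t$ and second moment $\|\zeta\|_2^2/t$. Average $4^l$ independent copies, and add $b$ rounded to a multiple of $2^{-l}$. The mean squared error is at most $4^{-l}\omega^2$. There are at most $(2t)^{4^l}(2^{l+1}+1)$ possible outcomes, as required.

For the inductive step, write $h\in\mathcal H_{i+1}$ as $b+\mathbb E[\varepsilon\,\sigma\circ h']$, for a random pair $(\varepsilon,h')\in\{\pm1\}\times\mathcal H_i$. Given this pair, draw codewords $\tau_m\in T_{i,m}$ for $h'$, for $0\le m\le l$. Set $\tau_{-1}=0$ and

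$$\Delta_m=\varepsilon\,(\sigma\circ\tau_m-\sigma\circ\tau_{m-1}).$$

Both $\tau_m$ and $\tau_{m-1}$ are close to $h'$, so $\mathbb E\Delta_m^2\le9C_i^24^{-m}\omega^2$. For $m=0$ this uses $|h'|\le C_i\omega$. The sum $\sum_{m=0}^l\mathbb E\Delta_m$ telescopes to $\mathbb E[\varepsilon\,\sigma\circ\tau_l]$, which is within $C_i2^{-l}\omega$ of $h-b$.

Let $\bar\Delta_m$ be the average of $(J+1)4^{l-m}$ copies of $\Delta_m$, with all copies independent, also across different $m$. Our codeword is $\sum_m\bar\Delta_m$ plus $b$ rounded to a multiple of $2^{-l}$. Its variance is at most

$$\sum_{m=0}^l\frac{9C_i^24^{-m}\omega^2}{(J+1)4^{l-m}}\le9C_i^24^{-l}\omega^2 .$$

Its root mean squared error is therefore at most $(4C_i+1)2^{-l}\omega$. Over all $h$, the logarithm of the number of possible codewords is at most

$$\log(2^{l+1}+1)+\sum_{m=0}^l(J+1)4^{l-m}\big(\log2+2C_iJ^{2i-1}4^m\big)=O(C_iJ^{2i+1}4^l).$$

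Take $C_{i+1}$ to be a sufficiently large multiple of $C_i$. ∎

### 4.3 From codes to polytopes

A codeword need not be close to any network. Minimizing over all codewords could therefore give a value far below the optimum. We add linear constraints that certify that a distribution on codewords is close to a distribution on networks.

Let $\mathcal B=\{e\in\mathbb R^\Omega:|e|\le\omega\}$.

**Lemma 4.3.** *Let $T$ be a $\gamma$-code for $\mathcal H$. Suppose $\mathcal H\subseteq K\subseteq\mathcal H+\alpha\mathcal B$, where $K$ has a lift of size $r\ge1$. Then there is a polytope $\Lambda$ of probability vectors on $T$, with a lift of size $O(r|T||\Omega|)$, such that:*

*(i) for every $h\in\mathcal H$, some $\lambda\in\Lambda$ satisfies $\sum_\tau\lambda_\tau|\tau-h|\le\gamma\omega$;*

*(ii) for every $\lambda\in\Lambda$, there are $h_\tau\in\mathcal H$ with $\sum_\tau\lambda_\tau|\tau-h_\tau|\le(\gamma+\alpha)\omega$.*

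*Proof.* Let $\Lambda$ consist of the probability vectors $\lambda$ for which there are $u_\tau,e_\tau\in\mathbb R^\Omega$ satisfying

$$u_\tau\in\lambda_\tau K,\qquad-e_\tau\le u_\tau-\lambda_\tau\tau\le e_\tau\quad(\tau\in T),\qquad\sum_\tau e_\tau\le\gamma\omega .$$

The size bound follows from (F5). For (i), let $\lambda$ be the law of the codeword of $h$, and take $u_\tau=\lambda_\tau h$ and $e_\tau=\lambda_\tau|\tau-h|$. For (ii), whenever $\lambda_\tau>0$, choose $h_\tau\in\mathcal H$ within $\alpha\omega$ of $u_\tau/\lambda_\tau$. ∎

*Proof of part (b).* Put $\gamma=\delta\max_{1\le i\le k}C_i$ and $T_i=T_{i,J}$. We construct polytopes $K_i$ with

$$\mathcal H_i\subseteq K_i\subseteq\mathcal H_i+2(i-1)\gamma\mathcal B.\tag{7}$$

Start with $K_1=\mathcal H_1$, which is a linear image of a cube and has a lift of size $2t+2$. Given $K_i$, apply Lemma 4.3 with the code $T_i$ to obtain $\Lambda_i$. Let

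$$M_i=\Big\{\sum_\tau\lambda_\tau\,\sigma\circ\tau:\ \lambda\in\Lambda_i\Big\}.$$

Since $\sigma$ is 1-Lipschitz, the two parts of the lemma give

$$\sigma\circ\mathcal H_i\subseteq M_i+\gamma\mathcal B,\qquad M_i\subseteq\operatorname{conv}(\sigma\circ\mathcal H_i)+(2i-1)\gamma\mathcal B .$$

Hence $K_{i+1}=\operatorname{conv}(M_i\cup-M_i)+[-1,1]\mathbf 1+\gamma\mathcal B$ satisfies (7). By (F5), each step multiplies the size of the lift by $O(|T_i||\Omega|)$. Consequently $\Lambda_k$ has a lift of size $\exp(O_k(J^{2k-1}4^J))$.

Let $P$ be the product of $n$ copies of this lift, and define

$$c_{x,y}=\frac1n\sum_j\sum_{\tau\in T_k}\lambda_{j,\tau}\,\ell\big(\tau([G_jx]),y\big).$$

The value of the linear program is the average of $n$ separate minima. By Lemma 4.3 and (6), the $j$-th minimum differs from $\mathrm{OPT}_j$ by at most

$$(2k\gamma+\delta)\,\frac1D\sum_d\omega(G_jx^d)^2 .$$

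Here part (i) of the lemma bounds the minimum from above. Part (ii) bounds it from below, because every $h_\tau$ has risk at least $\mathrm{OPT}_j$. By (4) and (5), the total error is $O_k(\delta)$. Taking $J=\log_2(1/\epsilon)+O_k(1)$ makes it at most $\epsilon$ and gives the stated size. ∎

The second inclusion in (7) is constructive. A point of the lift of $K_{i+1}$ gives two points of the lift of $\Lambda_i$, and each of these gives points of the lift of $K_i$. Unwinding this recursion produces every $h_\tau$ as an explicit network. In each block, take the best of these networks and move its first-layer weights to nearest points of $W$ in $\|\cdot\|_\Sigma$. By the estimates above, the average risk exceeds the value of the linear program by at most $\epsilon$. This completes (c).

**Remark 4.4.** For any prescribed widths there is also a bound independent of those widths. By the Chebyshev and Chernoff inequalities, the pointwise median of $O(\log|\Omega|)$ independent codewords lies in $h+2\gamma\mathcal B$ with positive probability. So $\mathcal H_k$ is covered by $|T_k|^{O(\log|\Omega|)}$ translates of $2\gamma\mathcal B$. Choose one network of the prescribed widths from each translate that contains one, and use a product of $n$ simplices on the chosen networks. The argument for (4) preserves widths, so this is an encoding of size $n\exp(O_k(\epsilon^{-4}\log^{2k}(1/\epsilon)))$.

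## 5. A matching lower bound

Let $\mu$ be the uniform measure on $\{\pm1\}^n$. Let $\mu_r$ be the law of a pair $(a,b)$ of uniform strings whose coordinate pairs are independent, with $\mathbb Ea_ib_i=r$. In particular, $\mu_0=\mu\times\mu$.

### 5.1 A correlation inequality in every dimension

The idea of using both signs of the correlation, so that first-order terms cancel, is due to Chakrabarti and Regev [7]. The coupling below is in the spirit of the entropy arguments of Marton [14] and Lehec [13].

**Lemma 5.1.** *For nonempty $A,B\subseteq\{\pm1\}^n$ and $0\le\rho\le1/2$,*

$$\mu_\rho(A\times B)\,\mu_{-\rho}(A\times B)\ge\big(\mu(A)\mu(B)\big)^{2+26\rho^2}.$$

*Proof.* Let $I=-\log(\mu(A)\mu(B))$. Fix $r\in\{\rho,-\rho\}$ and draw $(\xi,\xi')\sim\mu_r$.

Build a string $a$ one coordinate at a time. Let $u_i$ be the mean of the $i$-th coordinate of a uniform element of $A$, given that it begins with $a_1,\dots,a_{i-1}$. Using a fresh coin, set $a_i=\operatorname{sign}u_i$ with probability $|u_i|$, and $a_i=\xi_i$ otherwise. Build $b$ in the same way from $B$ and $\xi'$, with independent coins and conditional means $v_i$. Then $a$ is uniform on $A$ and $b$ is uniform on $B$.

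Let $\varphi(u)\ge u^2/2$ be the relative entropy of a sign with mean $u$ with respect to a uniform sign. The chain rule gives

$$\sum_i\mathbb E[\varphi(u_i)+\varphi(v_i)]=I,\qquad\text{and hence}\qquad\sum_i\mathbb E[u_i^2+v_i^2]\le2I.\tag{8}$$

Condition on the first $i-1$ coordinates of $a$ and $b$, and write $u=u_i$ and $v=v_i$. Let $\langle\cdot\rangle$ denote the average over $(\alpha,\alpha')\in\{\pm1\}^2$. Put

$$\pi=(1+u\alpha)(1+v\alpha'),\qquad\kappa=(1-|u|)(1-|v|),\qquad q=\pi\cdot(1+r\alpha\alpha').$$

The conditional density of $(a_i,b_i)$ is $p=\pi+r\kappa\alpha\alpha'$. Both $p$ and $q$ vanish wherever $\pi$ does, and such terms count as zero below. Note that $\langle q\rangle=1+ruv$, that $q\ge\pi/2$, and that $p-q=r\alpha\alpha'(\kappa-\pi)$. Using $\log x\le x-1$, we obtain

$$\begin{aligned}
\Big\langle p\log\frac p{1+r\alpha\alpha'}\Big\rangle&=\varphi(u)+\varphi(v)+\Big\langle p\log\frac pq\Big\rangle\\
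&\le\varphi(u)+\varphi(v)+\Big\langle\frac{(p-q)^2}q\Big\rangle+\langle p-q\rangle\\
&\le\varphi(u)+\varphi(v)+2\rho^2\Big\langle\frac{(\pi-\kappa)^2}\pi\Big\rangle-ruv .
\end{aligned}$$

The last average is at most $3(u^2+v^2)$. If $\kappa=0$, it equals $1\le u^2+v^2$. Otherwise, put $\Pi=(1-u^2)(1-v^2)\ge\kappa^2$. The average then equals

$$(1-\kappa)^2+\frac{\kappa^2}\Pi(1-\Pi)\le(|u|+|v|)^2+u^2+v^2 .$$

The law of $(a,b)$ is supported on $A\times B$, so its relative entropy with respect to $\mu_r$ is at least $-\log\mu_r(A\times B)$. Summing over $i$ and using (8),

$$-\log\mu_r(A\times B)\le(1+12\rho^2)I-r\sum_i\mathbb E_r[u_iv_i].\tag{9}$$

The functions $U_i(\xi)=\mathbb E[u_i\mid\xi]$ and $U_i'(\xi')=\mathbb E[v_i\mid\xi']$ do not depend on $r$. Their Fourier–Walsh expansions give $\mathbb E_r[u_iv_i]=\sum_{Q\subseteq[n]}r^{|Q|}\hat U_i(Q)\hat U_i'(Q)$. Therefore

$$\big|\mathbb E_\rho[u_iv_i]-\mathbb E_{-\rho}[u_iv_i]\big|\le2\rho\|U_i\|_2\|U_i'\|_2\le\rho\,\mathbb E[u_i^2+v_i^2].$$

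Add (9) for $r=\rho$ and $r=-\rho$. By (8), the right sides sum to at most $(2+24\rho^2)I+2\rho^2I$. ∎

### 5.2 Nonnegative rank near a tent function

For $a,b\in\{\pm1\}^n$, let $H(a,b)=\max\{0,\,1-|a\cdot b|/(\gamma n)\}$. We show that a nonnegative factorization of any matrix near $H$ must rely on sparse factors, and that these factors must still carry $\Omega(n)$ bits about the row or column.

**Proposition 5.2.** *Let $0<\gamma\le1/20$, $n\ge10^6\gamma^{-2}$ and $\beta=\exp(-1/(104\gamma^2))$. Suppose $S(a,b)=\sum_{j=1}^Ru_j(a)v_j(b)$ with $u_j,v_j\ge0$, and $|S-H|\le10^{-3}$ everywhere. Then*

$$R\ge\frac n{200\,\beta\log(36/\beta)} .$$

*Proof.* Put $\rho=2\gamma$, and write $\mathbb E_r$ for expectation under $\mu_r$. We have $\mathbb E_0H\ge1-1/(\gamma\sqrt n)$. Chebyshev's inequality gives $\mathbb E_{\pm\rho}H\le1/(\gamma^2n)$. Thus

$$\mathbb E_0S\ge0.998,\qquad\mathbb E_{\pm\rho}S\le0.002 .$$

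*Step 1: dense factors contribute little.* If $\mu(A),\mu(B)\ge\beta$, then $(\mu(A)\mu(B))^{13\rho^2}\ge1/e$. By Lemma 5.1 and the AM–GM inequality,

$$\mu_0(A\times B)\le\frac e2\big(\mu_\rho(A\times B)+\mu_{-\rho}(A\times B)\big).\tag{10}$$

Let $\alpha_j$ be the largest number with $\mu(u_j\ge\alpha_j)\ge\beta$, and put $\bar u_j=\min\{u_j,\alpha_j\}$. Then $\bar u_j$ is a nonnegative combination of indicators of sets of measure at least $\beta$. The difference $u_j-\bar u_j$ is supported on a set of measure less than $\beta$. Define $\bar v_j$ likewise. Since $\sum_j\bar u_j\bar v_j\le S$, inequality (10) gives

$$\mathbb E_0\sum_j\bar u_j\bar v_j\le0.002\,e<0.006 .$$

Now $u_jv_j-\bar u_j\bar v_j\le(u_j-\bar u_j)v_j+u_j(v_j-\bar v_j)$. As $H$ is symmetric, we may transpose $S$ if necessary and assume that

$$S'=\sum_j(u_j-\bar u_j)v_j\qquad\text{satisfies}\qquad\mathbb E_0S'\ge0.49 .$$

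Note that $0\le S'\le S\le1.001$.

*Step 2: many rows of $S'$ nearly coincide.* Let $Q(a)=\{j:u_j(a)>\alpha_j\}$ and $s=10\beta R\le R$. Call $a$ *good* if $|Q(a)|\le s$ and the row $S'(a,\cdot)$ has mean at least $1/4$. The second condition holds with probability at least $0.23$. The first fails with probability at most $0.1$, since $\mathbb E|Q(a)|\le\beta R$. So the good rows have measure at least $1/10$.

For good $a$, the set $Q(a)$ takes at most $(eR/s)^s$ values. Rows with a given value of $Q(a)$ lie in a space of dimension at most $s$ and have infinity norm at most $2$. By (F3), they split into at most $129^s$ classes of diameter at most $1/16$. Hence there is a set $A$ of good rows, any two within $1/16$ of each other, with

$$\mu(A)\ge\tfrac1{10}\,(36/\beta)^{-s}.$$

*Step 3: such a set is exponentially small.* Fix $a_0\in A$ and let $B=\{b:S'(a_0,b)\ge1/8\}$. Since $a_0$ is good, $\mu(B)\ge1/10$. On $A\times B$ we have $S\ge S'\ge1/16$. So $H>0$ there, which means $|a\cdot b|<\gamma n$. The sets $A$ and $B$ are thus at Hamming distance at least $n/4$. By (F4),

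$$\tfrac1{100}\,(36/\beta)^{-s}\le e^{-n/16}.$$

It follows that $s\log(36/\beta)\ge n/20$, which is the claim. ∎

### 5.3 From encodings to factorizations

*Proof of part (e).* Let $\gamma=8000\epsilon$. For small $\epsilon_0$, the conditions on $\gamma$ and $n$ in Proposition 5.2 hold.

For $a,b\in\{\pm1\}^n$, put $(w_a,x_b)=(a/\sqrt n,\,b/\sqrt n)$ in the Euclidean case and $(a/n,\,b)$ in the box case. Consider

$$f_a(x)=\tfrac14\sigma(w_a\cdot x+\gamma)-\tfrac12\sigma(w_a\cdot x)+\tfrac14\sigma(w_a\cdot x-\gamma)-1 .$$

The sum of the first three terms is nonnegative, so further ReLU layers can pass it on unchanged. Thus $f_a$ belongs to the class at every depth $k\ge2$. Moreover, $f_a(x_b)=\frac\gamma4H(a,b)-1$.

Both losses are nonnegative. For $y=\pm1$ and any network output $u$, they satisfy $\ell(u,y)\ge1-yu$, with equality when $|u|\le1$. Let $P$ be an $\epsilon$-encoding of size $r$. The samples $\{(x_b,-1)\}$ and $\{(x_b,-1),(x_b,1)\}$ show that, throughout $P$,

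$$c_{x_b,-1}\ge-\epsilon,\qquad c_{x_b,-1}+c_{x_b,1}\ge2-2\epsilon.\tag{11}$$

Fix $a$. Every rational distribution $\nu$ on the finite set $\{(x_b,\pm1)\}$ comes from a sample, so

$$\min_{p\in P}\ \mathbb E_{(x,y)\sim\nu}\big[c_{x,y}(p)-\ell(f_a(x),y)\big]\le\epsilon .$$

By continuity this holds for every $\nu$. The minimax theorem gives a single point $p_a\in P$ such that, for all $b$,

$$c_{x_b,-1}(p_a)\le\tfrac\gamma4H(a,b)+\epsilon,\qquad c_{x_b,1}(p_a)\le2-\tfrac\gamma4H(a,b)+\epsilon .$$

The second bound and (11) give $c_{x_b,-1}(p_a)\ge\frac\gamma4H(a,b)-3\epsilon$. Therefore

$$S(a,b)=\frac4\gamma\big(c_{x_b,-1}(p_a)+\epsilon\big)\qquad\text{satisfies}\qquad|S-H|\le\frac{8\epsilon}\gamma=10^{-3}.$$

We finish with Yannakakis's argument [21]. By (11), the affine function $c_{x_b,-1}+\epsilon$ is nonnegative on $P$. By Farkas' lemma, it agrees on $P$ with a nonnegative combination of the $r$ slacks and the constant $1$. So $S$ has a nonnegative factorization with $r+1$ terms, and Proposition 5.2 gives

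$$r+1\ge\frac n{200\,\beta\log(36/\beta)} .$$

Since $1/\beta=\exp(\Theta(\epsilon^{-2}))$, this implies $r\ge n\,2^{c/\epsilon^2}$ for suitable $c$ and $\epsilon_0$. ∎

**Remark 5.3.** If $\epsilon\le n^{-1/2}$, an $\epsilon$-encoding is also an $n^{-1/2}$-encoding, so it has size $2^{\Omega(n)}$. For fixed widths, exponential dependence on $n$ is therefore necessary at accuracy $n^{-1/2}$, and avoidable as soon as $\epsilon\sqrt n\to\infty$.

## 6. Conclusion and final remarks

For norm-bounded networks, a polytope fixed in advance can be about as small as the running time of algorithms that see the data. The input dimension costs a linear factor, the accuracy costs a factor exponential in $1/\epsilon^2$, and the product of the two is necessary. Allowing arbitrary widths costs at most logarithmic factors in the exponent.

We do not know whether those logarithmic factors are needed. When the widths are prescribed but grow with $1/\epsilon$, our bounds leave the exponent between $\epsilon^{-2}$ and roughly $\epsilon^{-4}$. Finally, our objectives use random matrices, and it would be useful to have explicit matrices satisfying Lemma 3.1.
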